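\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[a4paper,centering]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{A}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\mathscr Y}
\newcommand{\cP}{\mathscr P}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W_1}
\newcommand{\de}{\,\mathrm d}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\sx}{\mathsf x}
\newcommand{\sy}{\mathsf y}
\newcommand{\sz}{\mathsf z}
\newcommand{\sg}{\mathsf g}
\newcommand{\sr}{\mathsf r}
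\newcommand{\cl}{\mathsf c}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

\title[The exact horizon of conditional propagation of chaos]{The exact horizon of conditional propagation of chaos for backward--forward systems with probability-valued strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Forward--backward stochastic differential equations, common noise, propagation of chaos, measure-valued dynamics.}
\subjclass[2020]{60H10, 60K35, 49N80}

\begin{document}

\begin{abstract}
We consider Melchor Hernandez's system of agents with a backward state, a forward probability-valued strategy and a common Brownian noise. Conditional propagation of chaos is known for it on short time intervals, with a rate when there are finitely many types. Under the same Lipschitz, mass-conservation, positivity and square-integrability assumptions, we prove conditional propagation of chaos on every horizon below an explicit time. For state dimension at least two and at least three strategies this time is optimal, even among uniquely solvable models. On every longer horizon there is a two-type model with the same Lipschitz constants in which each finite system and the limit system have exactly one solution, yet the empirical law stays a fixed distance from the limit law on a fixed time interval, almost surely and for every population size. The same dichotomy holds, with a second explicit time, for scalar states whose strategy drift does not involve the martingale integrand. The critical horizon itself is left open. Below it we obtain rates for arbitrary mark distributions. They are polynomial for finite strategy spaces (in total dimension at least three) and logarithmic for strategy spaces whose covering numbers are of polynomial order, and they are optimal in the worst case.
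\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In the population models of \cite{AFMS,MS}, an agent is described by a state and by a probability measure on a set of strategies. Melchor Hernandez \cite{MH} recently introduced a version in which the state is prescribed at the final time, the strategy at the initial time, and all agents observe one Brownian motion $B$. For a compact metric space $U$ and $i=1,\dots,N$, the state $Y^i\in\R^d$ and the strategy $\mu^i\in\cP(U)$ solve
\begin{equation}\label{system}
\begin{cases}
\displaystyle Y^i_t=\xi^i+\int_t^T H\bigl(Z^i_s,(Y^i_s,\mu^i_s),\nu^N_s\bigr)\de s-\int_t^T Z^i_s\de B_s,\\[.7em]
\displaystyle \mu^i_t=\mu^i_0+\int_0^t F\bigl(Z^i_s,(Y^i_s,\mu^i_s),\nu^N_s\bigr)\de s,
\end{cases}
\qquad \nu^N_t=\frac1N\sum_{i=1}^N\delta_{(Y^i_t,\mu^i_t)} .
\end{equation}
The data depend on i.i.d.\ marks. Let $L_H,L_F$ be the Lipschitz constants of the coefficients. The main theorem of \cite{MH} states that $\nu^N_t$ converges to the conditional law $m_t$ of a representative agent given $B$ when $T$ is small. The proof requires
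\begin{equation}\label{oldT}
T\le1,\qquad \bigl(120L_H^2+18L_F^2e^{2L_F}\bigr)T\le\tfrac12 .
\end{equation}
A rate is obtained when the marks take finitely many values. That paper closes with two problems: longer horizons, and rates for general marks. We address both.

Some restriction on $T$ is to be expected, because coupled forward--backward equations can be ill posed on long intervals \cite{Ant}. This leaves a more precise question. Is smallness of $T$ needed only to solve the equations, or can the mean-field approximation fail while all the equations remain uniquely solvable? We show that it can, and we find the horizon at which this starts.

Beyond contraction arguments, forward--backward equations are solved under monotonicity conditions \cite{HP,ARY}, or by dominating the Lipschitz constant of a decoupling field by an ordinary differential equation \cite{Zhang,MWZZ,HRT}. The second idea underlies our positive result. In particular, the cubic term in \eqref{Pi} below corresponds to a term in Zhang's computation \cite{Zhang} for a scalar forward variable. We combine this idea with the continuation method of \cite{HP}. Backward propagation of chaos is studied in \cite{LT,PST}, and with a common noise in \cite{Mor}. Sharp rates for forward--backward systems with an autonomous forward part are proved in \cite{GHW}. These results do not cover the two-way coupling in \eqref{system}, for which \cite{MH} is, to our knowledge, the only earlier work.

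To describe the results, put
\begin{equation}\label{Tintro}
T_1^\star=\int_0^\infty\frac{\de p}{(L_H+L_Fp)\bigl(2+2p+\frac p2(L_H+L_Fp)\bigr)},
\qquad
T_0^\star=\frac{\log L_F-\log L_H}{2(L_F-L_H)},
\end{equation}
with $T_0^\star=1/(2L_H)$ if $L_H=L_F$. For $L_H=L_F=1$, condition \eqref{oldT} forces $T<0.002$, whereas $T_1^\star=\frac23-\frac49\log2\approx0.359$.

\begin{thm*}[Informal statement of Theorems \ref{thm:wp} and \ref{thm:chaos}]
Under the assumptions of \cite{MH} on the coefficients and the data, well-posedness and conditional propagation of chaos hold for every $T<T_1^\star$. If $d=1$ and $F$ does not depend on $Z$, they hold for every $T<T_0^\star$. In both cases $\E\sup_t\W(\nu^N_t,m_t)^2$ is comparable to the same error for conditionally independent copies of the limit.
\end{thm*}

Our main result shows that these horizons are optimal for propagation of chaos itself.

\begin{thm*}[Informal statement of Theorem \ref{thm:fail}]
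Let $U$ have at least three points. Suppose that $d\ge2$ and $T>T_1^\star$, or that $d=1$ and $T>T_0^\star$. There is a model with constants $L_H,L_F$, bounded data and two types of agents in which every $N$-agent system and the limit system have exactly one solution, but
\[
\W(\nu^N_t,m_t)\ge c>0
\]
almost surely, for every $N$ and every $t$ in a fixed interval. For $d=1$ its coefficients do not depend on $Z$.
\end{thm*}

Uniqueness is meant as in \cite{MH}, among processes adapted to the marks and to $B$. In the construction, the last part of the time interval amplifies a small change of strategy into a much larger change of state. For $d\ge2$ the amplification uses a state whose noise is tangential, so that its modulus has no martingale part; such motions appear in martingale control \cite{CR}. The average state then solves a convex minimization problem. Its minimizer is always unique, but it is discontinuous in the sample mean of the marks. The effect of a vanishing noise recalls the selection problem of \cite{DFT}. There the limit problem has several solutions, while here it has one and the particles do not approach it.

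\begin{thm*}[Informal statement of Theorem \ref{thm:rates}]
Below the horizon, for arbitrary marks with square-integrable terminal values, the expected squared errors are $O(N^{-2/D})$ if $U$ is finite and $D=d+|U|-1\ge3$. They are $O((\log N)^{-2/\alpha})$ if the covering numbers of $U$ are of order $r^{-\alpha}$. Both orders are optimal in the worst case. If the interaction passes through Lipschitz statistics, the squared particle--copy error is $O(N^{-1})$.
\end{thm*}

The argument of \cite{MH} uses the Wasserstein distance on path space, where even Brownian paths give logarithmic rates \cite{HY}. We instead discretize time, as in \cite{HK}, and show that the supremum in time costs only an additive term of order $\log N/N$. The fixed-time estimates are then classical: we use \cite{FG}, and an entropy argument of the kind used for laws of random measures in \cite{CL}. The bound for Lipschitz statistics follows the pattern of \cite{LT,GHW}.

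We also allow a mutation term in the strategy equation and find the exact rate at which it makes the horizon infinite. Section \ref{sec:pre} fixes the framework. The results are stated in Section \ref{sec:res} and proved in Section \ref{sec:proofs}. Section \ref{sec:app} returns to the replicator model of \cite{MH}.

\section{Preliminaries}\label{sec:pre}

\subsection{Probability measures}
For a Polish metric space $X$, let $\cP_1(X)$ be the set of probability measures with finite first moment, with the Wasserstein distance $\W$. For a signed measure $\sigma$ on the compact metric space $U$, write
\[
\|\sigma\|=\sup\Bigl\{\int\phi\de\sigma:\ \|\phi\|_\infty+\mathrm{Lip}(\phi)\le1\Bigr\}.
\]
Let $\F(U)$ be the completion of the span of $\cP(U)$ in this norm. It is a separable Banach space. The set $\cP(U)$ is a compact subset of its unit sphere, and the nonnegative measures form a closed cone \cite[Lemma 2.1]{MH}.

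\subsection{Our setting}
Let $\Y=\R^d\times\cP(U)$, with the metric induced by $\|(x,\lambda)\|=|x|+\|\lambda\|$. The coefficients $H$ and $F$ are defined on $\R^{d\times d}\times\Y\times\cP_1(\Y)$ and take values in $\R^d$ and $\F(U)$. Lipschitz constants refer to the distance $|z-z'|+\|y-y'\|+\W(\Psi,\Psi')$, with the Frobenius norm on matrices.

We treat the finite system and its limit together. Let $B$ be a $d$-dimensional Brownian motion, and let $\Xi$ be an independent random element of a Polish space. Let $(\G_t)$ be the augmented filtration generated by $\Xi$ and $B$. Let $(I,\pi)$ be a Polish probability space of \emph{labels}. We give $(\Omega\times I,\mathbb P\otimes\pi)$ the augmented filtration generated by $\Xi$, the label and $B$. In both filtrations, every square-integrable martingale is its initial value plus a stochastic integral against $B$ \cite[Lemma 2.3]{MH}, and hence is continuous.

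We write $\av{\cdot}$ for integration over the label. By Fubini's theorem it turns adapted processes into $\G$-adapted ones. A triple $(Y,Z,\mu)$ on $\Omega\times I$, with values in $\R^d\times\R^{d\times d}\times\F(U)$, is \emph{admissible} if $Y,\mu$ are continuous and adapted, $Z$ is predictable, and
\[
\|(Y,Z,\mu)\|_T^2:=\E\av{\sup_{t\le T}|Y_t|^2+\int_0^T|Z_t|^2\de t+\sup_{t\le T}\|\mu_t\|^2}<\infty .
\]

\begin{defn}\label{def:lab}
Let $\xi$ be square integrable and measurable at time $T$, and let $\mu_0$ be $\cP(U)$-valued and measurable at time $0$, both on $\Omega\times I$. A solution of the \emph{labelled system} is an admissible triple, with $\mu$ taking values in $\cP(U)$, such that
\[
Y_t=\xi+\int_t^TH(Z_s,X_s,\nu_s)\de s-\int_t^TZ_s\de B_s,\qquad
\mu_t=\mu_0+\int_0^tF(Z_s,X_s,\nu_s)\de s,
\]
where $X=(Y,\mu)$ and $\nu_t=\av{\delta_{X_t}}$.
\end{defn}

The process $\nu$ is $\W$-continuous by dominated convergence. Pairing equal labels gives, for two triples,
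\begin{equation}\label{pair}
\W(\nu_t,\nu'_t)\le\av{|Y_t-Y'_t|+\|\mu_t-\mu'_t\|}.
\end{equation}

\subsection{Assumptions}
Fix $L_H,L_F>0$ and $\rho\ge0$.

\begin{ass} $H$ is $L_H$-Lipschitz. \end{ass}
\begin{ass} The map $(z,(x,\lambda),\Psi)\mapsto F(z,(x,\lambda),\Psi)+\rho\lambda$ is $L_F$-Lipschitz. \end{ass}
\begin{ass} Every value of $F$ vanishes on constant functions. \end{ass}
\begin{ass} For some $\delta\ge0$, $F(z,(x,\lambda),\Psi)+\delta\lambda$ is always a nonnegative measure. \end{ass}

For $\rho=0$ these are the assumptions of \cite{MH}. A positive $\rho$ accounts for an added mutation term $\rho(\lambda_*-\lambda)$, with $\lambda_*\in\cP(U)$.

We distinguish two classes of models by an index $\chi\in\{0,1\}$. \emph{Class $1$} consists of all models satisfying A1--A4. \emph{Class $0$} consists of those for which $d=1$ and $F$ does not depend on $z$. Define
\begin{equation}\label{Pi}
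\ell(p)=L_H+L_Fp,\qquad \Pi_\chi(p)=2(1+p)\ell(p)+\frac\chi2\,p\,\ell(p)^2-\rho p .
\end{equation}
Let $T_\chi^\star=T^\star_\chi(L_H,L_F,\rho)$ be the explosion time of $P'=\Pi_\chi(P)$, $P(0)=0$. Thus
\begin{equation}\label{Tstar}
T^\star_\chi=\int_0^\infty\frac{\de p}{\Pi_\chi(p)}\quad\text{if }\ 
\rho<\rho_\chi^\star:=\min_{p>0}\Bigl(\frac{2(1+p)\ell(p)}p+\frac\chi2\ell(p)^2\Bigr),
\end{equation}
and $T^\star_\chi=\infty$ if $\rho\ge\rho^\star_\chi$. For $\rho=0$ this is \eqref{Tintro}. Also $\rho_0^\star=2(\sqrt{L_H}+\sqrt{L_F})^2$.

When $T^\star_\chi$ is finite, we have $\Pi_\chi(p)\ge c(1+p)^{2+\chi}$ for some $c>0$, and such a bound persists for nearby parameters. By dominated convergence, $T^\star_\chi$ is then finite and continuous near $(L_H,L_F,\rho)$.

\subsection{Agent marks and common-noise filtrations}
Let $(\Theta^i)_{i\ge1}$ be i.i.d.\ marks in a Polish space $E$, independent of $B$. As in \cite{MH}, the data are
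\begin{equation}\label{data}
\xi^i=G(\Theta^i,B),\qquad \mu_0^i=J(\Theta^i),\qquad \E|\xi^1|^2<\infty,
\end{equation}
with $G,J$ measurable. The \emph{$N$-agent system} \eqref{system} is the labelled system with $\Xi=(\Theta^i)_{i\ge1}$ and $\pi$ uniform on $\{1,\dots,N\}$. We denote its solution by $(Y^{i,N},Z^{i,N},\mu^{i,N})_{i\le N}$.

The \emph{limit system} is the labelled system with $\Xi$ constant, $I=E$, $\pi=\mathcal L(\Theta^1)$ and data $G(\cdot,B)$, $J$. We write $m$ for its measure $\nu$. A solution is a measurable function of the label and of $B$. Substituting $\Theta^i$ for the label gives the copies $(\overline Y^i,\overline Z^i,\overline\mu^i)$. The paths $\overline X^i=(\overline Y^i,\overline\mu^i)$ are i.i.d.\ given $B$, and $m_t=\mathcal L(\overline X^i_t\mid B_s,\,s\le t)$. This is the conditional mean-field system of \cite{MH}, with the same class of solutions.

With $\overline\nu^N_t=\frac1N\sum_{i\le N}\delta_{\overline X^i_t}$, the three errors of interest are
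\begin{gather*}
\mathcal E_N^2=\frac1N\sum_{i=1}^N\E\Bigl[\sup_t|Y^{i,N}_t-\overline Y^i_t|^2+\int_0^T|Z^{i,N}_t-\overline Z^i_t|^2\de t+\sup_t\|\mu^{i,N}_t-\overline\mu^i_t\|^2\Bigr],\\
\mathcal R_N=\E\sup_t\W(\nu^N_t,m_t)^2,\qquad
\varepsilon_N=\E\sup_t\W(\overline\nu^N_t,m_t)^2 .
\end{gather*}
Finally, fix $y_0=(0,\lambda_0)\in\Y$ and set
\[
K_0=1+\E|\xi^1|^2+|H(0,y_0,\delta_{y_0})|^2+\|F(0,y_0,\delta_{y_0})\|^2 .
\]

\section{Our results}\label{sec:res}

\begin{thm}[Well-posedness]\label{thm:wp}
For a model of class $\chi$ and $T<T^\star_\chi$, every labelled system has a unique solution. In particular, so do all $N$-agent systems and the limit system with data \eqref{data}.
\end{thm}

\begin{thm}[Conditional propagation of chaos]\label{thm:chaos}
Consider a model of class $\chi$ with data \eqref{data}, and let $T<T^\star_\chi$. There is a constant $C$, depending only on $L_H,L_F,\rho,\chi$ and $T$, such that for all $N$
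\[
\mathcal E_N^2\le C\varepsilon_N,\qquad C^{-1}\varepsilon_N\le\mathcal R_N\le C\varepsilon_N .
\]
Moreover, $\varepsilon_N\to0$.
\end{thm}

\begin{rem}\label{rem:finite}
By exchangeability, each agent's own error equals $\mathcal E_N^2$. Hence any fixed number of agents converge to copies that are independent given $B$. For finitely many types, the estimate $\varepsilon_N=O(N^{-1})$ of \cite[Theorem 3.3]{MH} uses only that the copies are square-integrable functions of $(\Theta^i,B)$. The rate $N^{-1}$ for $\mathcal E_N^2$ and $\mathcal R_N$ therefore extends to all $T<T^\star_\chi$.
\end{rem}

\begin{thm}[Failure of chaos beyond the horizon]\label{thm:fail}
Let $U$ have at least three points. Let $\chi=1$ and $d\ge2$, or $\chi=0$ and $d=1$. For every $T>T^\star_\chi(L_H,L_F,\rho)$ there is a model of class $\chi$ with these constants, with two-valued marks and bounded data \eqref{data}, such that:
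\begin{enumerate}
\item[(i)] every $N$-agent system has exactly one solution, and so does the limit system;
\item[(ii)] there are $c>0$ and $0<t_1<t_2<T$ such that, almost surely,
\[
\W(\nu^N_t,m_t)\ge c\qquad\text{for all }N\ge1\text{ and }t\in[t_1,t_2].
\]
\end{enumerate}
There is also a model of the same class, with the same constants, in which each of these systems has infinitely many solutions.
\end{thm}

For such $d$ and $U$, chaos therefore propagates on all horizons throughout class $\chi$ if and only if $\rho\ge\rho^\star_\chi$.

\begin{thm}[Rates for arbitrary marks]\label{thm:rates}
Under the hypotheses of Theorem \ref{thm:chaos}, the following bounds hold for $N\ge2$. The constant $C$ may now also depend on $d$, $U$ and the constants in the hypotheses below, but not on $N$ or on the data \eqref{data}.
\begin{enumerate}
\item[(a)] If $U$ is finite and $D=d+|U|-1\ge3$, then $\mathcal E_N^2+\mathcal R_N\le CK_0N^{-2/D}$.
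\item[(b)] Suppose that, for some $A_U\ge1$ and $\alpha>0$, the space $U$ is covered by at most $A_Ur^{-\alpha}$ balls of radius $r$ for every $r\in(0,1]$. Then $\mathcal E_N^2+\mathcal R_N\le CK_0(\log N)^{-2/\alpha}$.
\item[(c)] Suppose that $H$ and $F$ are uniformly Lipschitz in $\Psi$ with respect to $|\int\phi\de(\Psi-\Psi')|$, where $\phi$ is a Lipschitz map from $\Y$ to a separable Hilbert space. Then $\mathcal E_N^2\le CK_0/N$.
\end{enumerate}
Now let $\rho=0$. In {\rm(b)}, assume also that $U$ contains at least $A_U^{-1}r^{-\alpha}$ points at mutual distance at least $r$, for every $r\in(0,1]$. Then {\rm(a)} and {\rm(b)} are optimal: there is $c>0$ such that, for each $N\ge2$, some model of the class with $K_0\le1+d+L_H^2$ has both $\mathcal E_N^2$ and $\mathcal R_N$ at least $c$ times the stated rate.
\end{thm}

\section{Proofs}\label{sec:proofs}

The positive results rest on one estimate.

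\begin{lem}\label{lem:main}
Let $T<T^\star_\chi$, with $d=1$ if $\chi=0$. Let $g\ge0$ be progressively measurable with $\Gamma:=\E\av{\int_0^Tg_t^2\de t}<\infty$. Suppose that an admissible triple satisfies
\[
Y_t=\int_t^Th_s\de s-\int_t^TZ_s\de B_s,\qquad \mu_t=\int_0^t(f_s-\rho\mu_s)\de s,
\]
where $h,f$ are progressively measurable and
\[
|h|\le L_H(|Z|+r),\qquad \|f\|\le L_F(\chi|Z|+r),\qquad r:=|Y|+\|\mu\|+\av{|Y|+\|\mu\|}+g .
\]
Then $\|(Y,Z,\mu)\|_T^2\le C\Gamma$, where $C$ depends only on $L_H,L_F,\rho,\chi,T$.
\end{lem}

\begin{proof}
Since $T<T_\chi^\star$, the problem $-p'=\Pi_\chi(p)$, $p(T)=0$, has a bounded nonnegative solution on $[0,T]$.

\step{Step 1: Reduction to scalar processes.}
Let $\sy_t,\sz_t,\sg_t,\mathsf m_t$ be the $L^2(\pi)$ norms of $|Y_t|,|Z_t|,g_t,\|\mu_t\|$. Define $\sx\ge0$ by
\[
\sx'=-\rho\sx+L_F\sr,\qquad \sx_0=0,\qquad \sr:=\sz+2\sy+2\sx+\sg .
\]
Then $\E\sup_t\sx_t^2<\infty$. Since $\mu_t=\int_0^te^{-\rho(t-s)}f_s\de s$, Minkowski's inequality gives
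\[
\mathsf m_t\le L_F\int_0^te^{-\rho(t-s)}(\sz_s+2\sy_s+2\mathsf m_s+\sg_s)\de s .
\]
The process $\sx$ satisfies this relation with equality, so $\mathsf m\le\sx$ by Gronwall's lemma. Consequently
\begin{equation}\label{hf}
\av{|h|^2}^{1/2}\le L_H\sr,\qquad \av{\|f\|^2}^{1/2}\le L_F\sr .
\end{equation}
Apply It\^o's formula to $|Y|^2$ and integrate over the labels. The stochastic Fubini theorem \cite{Ver} applies because $\av{(\int_0^T|Z^\top Y|^2\de t)^{1/2}}$ has finite expectation. We obtain
\begin{equation}\label{ito}
\de\sy^2=\bigl(\sz^2-2\av{Y\cdot h}\bigr)\de t+2\av{Z^\top Y}\cdot\de B,
\end{equation}
and the stochastic integral is a martingale. In the next two steps we prove
\begin{equation}\label{key}
\E\sy_t^2\le C\bigl(\E\sx_t^2+\Gamma\bigr),\qquad 0\le t\le T .
\end{equation}

\step{Step 2: Proof of \eqref{key} for $\chi=1$.}
For $\epsilon>0$ put $u=(\sy^2+\epsilon^2)^{1/2}$ and $\zeta=\av{Z^\top Y}/u$. Then $|\zeta|\le\sz$, and we set $n=(\sz^2-|\zeta|^2)^{1/2}$. By \eqref{ito},
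\[
\de u=\Bigl(\frac{n^2}{2u}-\frac{\av{Y\cdot h}}u\Bigr)\de t+\zeta\cdot\de B .
\]
The process $\psi=u-p\sx$ satisfies $\psi_T=\epsilon$ and $\de\psi=b\de t+\zeta\cdot\de B$. Writing $\ell=\ell(p(t))$ and using \eqref{hf}, we have
\[
b\ge\frac{n^2}{2u}-\ell\sr+\bigl(\Pi_1(p)+\rho p\bigr)\sx .
\]
We now use
\[
\sr\le|\zeta|+n+2u+2\sx+\sg,\qquad \frac{n^2}{2u}-\ell n\ge-\frac{\ell^2u}2,\qquad
\Pi_1(p)+\rho p-2\ell=\Bigl(2\ell+\frac{\ell^2}2\Bigr)p .
\]
They give
\[
b\ge-\ell|\zeta|-\bigl(2\ell+\tfrac12\ell^2\bigr)\psi-\ell\sg .
\]
The It\^o--Tanaka formula for $(\psi^+)^2$ therefore yields
\[
\E(\psi_t^+)^2+\E\int_t^T\mathbf 1_{\{\psi>0\}}|\zeta|^2\de s
\le\epsilon^2+C\,\E\int_t^T\psi^+\bigl(|\zeta|+\psi^++\sg\bigr)\de s .
\]
The stochastic integral has mean zero because $\sup_t|\psi_t|$ and $\zeta$ are square integrable. By Young's inequality and Gronwall's lemma, $\E(\psi_t^+)^2\le C(\epsilon^2+\Gamma)$. Since $\sy\le\psi^++p\sx$, letting $\epsilon\to0$ proves \eqref{key}.

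\step{Step 3: Proof of \eqref{key} for $\chi=0$.}
Here we argue label by label. Define $S\ge0$ by
\[
S'=-\rho S+L_F\hat r,\qquad S_0=0,\qquad \hat r:=|Y|+S+\av{|Y|+S}+g,
\]
solving first for $\av S$ and then for $S$. The comparison argument of Step 1 gives successively $\av{\|\mu\|}\le\av S$, $\|\mu\|\le S$ and $\av{S^2}^{1/2}\le\sx$. In particular $r\le\hat r$.

Let $-q'=(1+q)\ell(q)-\rho q$ and $q(T)=0$. Then $0\le q\le p$ on $[0,T]$. Put
\[
\psi=|Y|-qS-(p-q)\av S .
\]
We have $\psi_T=0$. By Tanaka's formula, $\de\psi=b\de t+\operatorname{sgn}(Y)Z\de B+\de L$ with $L$ nondecreasing and
\begin{align*}
b\ge{}&-L_H|Z|-\ell(q)\hat r-L_F(p-q)\av{\hat r}\\
&+(1+q)\ell(q)S+\bigl(2(1+p)\ell(p)-(1+q)\ell(q)\bigr)\av S .
\end{align*}
Substitute
\[
\hat r=\psi+\av\psi+g+(1+q)S+(1+2p-q)\av S,\qquad
\av{\hat r}=2\av\psi+\av g+2(1+p)\av S .
\]
Since $\ell(p)=\ell(q)+L_F(p-q)$, the terms in $S$ and $\av S$ cancel. Hence
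\[
b\ge-L_H|Z|-C\bigl(\psi^++\av{\psi^+}+g+\av g\bigr).
\]
Apply the It\^o--Tanaka formula to $(\psi^+)^2$ as in Step 2; the term in $\de L$ has the favourable sign. Integration over $\Omega\times I$ and Gronwall's lemma give $\E\av{(\psi_t^+)^2}\le C\Gamma$. As $\sy\le\av{(\psi^+)^2}^{1/2}+p\sx$, we obtain \eqref{key}.

\step{Step 4: A forward Gronwall argument.}
Let $\Phi(t)=\Gamma+\int_0^t\E\sx_s^2\de s$. By \eqref{ito} and \eqref{hf},
\[
\E\int_0^t\sz^2\de s\le\E\sy_t^2+2L_H\E\int_0^t\sy\sr\de s .
\]
Young's inequality and \eqref{key} turn this into $\E\int_0^t\sz^2\de s\le C_1(\E\sx_t^2+\Phi(t))$. By the same two tools,
\[
\E\sx_t^2\le2L_F\E\int_0^t\sx\sr\de s\le\frac1{2C_1}\E\int_0^t\sz^2\de s+C\Phi(t).
\]
Thus $\E\sx_t^2\le C\Phi(t)$, and Gronwall's lemma gives $\sup_t\E\sx_t^2\le C\Gamma$. It follows that $\E\int_0^T\sr^2\de t\le C\Gamma$.

Finally, $Y_t$ is the conditional expectation of $\int_t^Th\de s$, and $\|\mu_t\|\le\int_0^T\|f\|\de s$. Doob's inequality and It\^o's isometry give
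\[
\|(Y,Z,\mu)\|_T^2\le5T\,\E\av{\int_0^T(|h|^2+\|f\|^2)\de t}.
\]
We conclude by \eqref{hf}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wp}]
For $\theta\in[0,1]$ and a square-integrable progressively measurable process $h$, let $\mathrm S(\theta,h)$ be the labelled system with $H$ replaced by $\theta H+h$. Suppose that $a$ and $a'$ solve $\mathrm S(\theta,h)$ and $\mathrm S(\theta,h')$. By \eqref{pair}, Lemma \ref{lem:main} applies to $a-a'$ with $g=|h-h'|/L_H$. Therefore
\begin{equation}\label{cont}
\|a-a'\|_T^2\le C\,\E\av{\int_0^T|h-h'|^2\de t},
\end{equation}
with $C$ independent of $\theta$. This proves uniqueness.

\step{Step 1: The case $\theta=0$.}
Martingale representation gives $(Y,Z)$. For the strategy we use the positivity-preserving iteration of \cite{MH}. Let $\mu^0_t=\mu_0$, $\nu^k=\av{\delta_{(Y,\mu^k)}}$ and
\[
\mu^{k+1}_t=e^{-\delta t}\mu_0+\int_0^te^{-\delta(t-s)}\bigl[F(Z_s,(Y_s,\mu^k_s),\nu^k_s)+\delta\mu^k_s\bigr]\de s .
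\]
By A3, A4 and the closedness of the cone of nonnegative measures, every iterate is continuous, adapted and $\cP(U)$-valued. By A2, \eqref{pair} and induction,
\[
\|\mu^{k+1}_t-\mu^k_t\|\le2(Kt)^k/k!,\qquad K=2L_F+\rho+\delta .
\]
The iterates converge uniformly, and their limit solves the forward equation.

\step{Step 2: Continuation.}
Suppose that $\mathrm S(\theta,h')$ has a solution $a^{h'}$ for every $h'$. Let $H[a^{h'}]$ denote the driver $H$ evaluated along it. Fix $h$. By \eqref{cont} and A1, the map
\[
h'\longmapsto h+(\theta'-\theta)H[a^{h'}]
\]
is a contraction in $L^2$ whenever $|\theta'-\theta|\le c_0$, where $c_0>0$ does not depend on $\theta$. Its fixed point gives a solution of $\mathrm S(\theta',h)$. After finitely many steps we reach $\mathrm S(1,0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chaos}]
The differences between the particles and their copies form an admissible triple on $\Omega\times\{1,\dots,N\}$, with zero boundary data and norm $\mathcal E_N$. By \eqref{pair}, this triple satisfies the hypotheses of Lemma \ref{lem:main} with
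\begin{equation}\label{cons}
g^i=\frac{|H(\overline Z^i,\overline X^i,\overline\nu^N)-H(\overline Z^i,\overline X^i,m)|}{L_H}
+\frac{\|F(\overline Z^i,\overline X^i,\overline\nu^N)-F(\overline Z^i,\overline X^i,m)\|}{L_F}.
\end{equation}
Note that $g^i\le2\W(\overline\nu^N,m)$. The hypotheses also hold with $g=\W(\nu^N,m)$, directly from A1 and A2. Hence $\mathcal E_N^2\le C\min(\varepsilon_N,\mathcal R_N)$. The triangle inequality and \eqref{pair} give
\[
\bigl|\mathcal R_N^{1/2}-\varepsilon_N^{1/2}\bigr|\le\sqrt2\,\mathcal E_N ,
\]
and the stated bounds follow.

The convergence of $\varepsilon_N$ is proved as in \cite{MH}. Given $B$, the paths $\overline X^i$ are i.i.d.\ with a finite first moment. Their empirical measure thus converges almost surely in $\W$ on $C([0,T],\Y)$, and so $\sup_t\W(\overline\nu^N_t,m_t)\to0$. The square of this supremum is at most
\[
\frac2N\sum_{i\le N}\sup_t\|\overline X^i_t\|^2+2\E\bigl[\sup_t\|\overline X^1_t\|^2\bigm| B\bigr],
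\]
which is uniformly integrable in $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
By continuity of $T^\star_\chi$, we can choose $\eta>0$ such that
\[
a=L_H-\eta>0,\qquad b=L_F-3\eta>0,\qquad \kappa=\rho+\eta
\]
satisfy $T':=T^\star_\chi(a,b,\kappa)<T$. Put $t_2=T-T'$ and $t_1=t_2/2$. Fix a Lipschitz function $k$ on $[0,T]$ that is negative on $(0,t_1)$, positive on $(t_1,t_2)$ and zero on $[t_2,T]$, with
\[
\int_0^{t_1}k\de t=-1,\qquad \int_{t_1}^{t_2}k\de t=1 .
\]
Let $\cl(u)=\max(-1,\min(u,1))$.

\step{Step 1: A linear boundary value problem with large gain.}
Let $p$ solve $-p'=\Pi_\chi(p)$, $p(T)=0$, with the parameters $(a,b,\kappa)$. Then $p(t)\to\infty$ as $t\downarrow t_2$. Choose $t_3\in(t_2,T)$ with
\[
p(t_3)>M:=e^{\kappa T}\|k\|_\infty/\eta ,
\]
and set $\omega=\chi(a+bp)$ on $[t_3,T]$ and $\omega=0$ on $[0,t_3)$. Let $j:[0,T]\to[0,1]$ be Lipschitz, equal to $0$ on $[0,t_3]$ and to $1$ on $[t_3+h,T]$. For $n\in\{1,2\}$, consider on $[t_3,T]$ the system
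\begin{equation}\label{lin}
\sy'=\tfrac12\omega^2\sy-a\phi,\qquad \sx'=-\kappa\sx+b\phi,
\end{equation}
with $\phi=j\,(\omega\sy+n(\sy+\sx))$. The equation for the ratio $\sy/\sx$, started from zero at time $T$, is
\[
-q_n'=j\,(a+bq_n)\bigl(\omega q_n+n(q_n+1)\bigr)-\bigl(\tfrac12\omega^2+\kappa\bigr)q_n,\qquad q_n(T)=0 .
\]
By the choice of $\omega$, we have $q_2=p$ on $[t_3+h,T]$. We can therefore fix $h>0$ so small that $q_2$ exists on $[t_3,T]$ and $A:=q_2(t_3)>M$. By comparison, $q_1$ exists there too, and $0\le q_1\le q_2$.

For either $n$, the solution of \eqref{lin} with $(\sx_T,\sy_T)=(1,0)$ thus satisfies $\sy=q_n\sx$ and $\sx>0$ on $[t_3,T]$. So \eqref{lin} has exactly one solution for any prescribed $\sx_{t_3}$ and $\sy_T$. For $n=2$ it satisfies
\begin{equation}\label{gain}
\sy_{t_3}=A\sx_{t_3}+A'\sy_T
\end{equation}
for some constant $A'$. We have $A'\ne0$, since a solution that vanishes at $t_3$ vanishes identically.

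Now let $\sx,\sy$ depend on a label, and consider \eqref{lin} with
\begin{equation}\label{linlab}
\phi=j\,\bigl(\omega\sy+\sy+\sx+\av{\sy+\sx}\bigr).
\end{equation}
The averages solve the case $n=2$, and the deviations from the averages solve the case $n=1$. This problem is therefore also uniquely solvable, with a solution that is linear in the data. Fix $K>0$ such that the bounds $|A\sx_{t_3}|\le2$ and $|\sy_T|\le1$, for all labels, imply
\begin{equation}\label{Kbound}
|\sx|+|\sy|+\bigl|\omega\sy+\sy+\sx+\av{\sy+\sx}\bigr|\le K\quad\text{on }[t_3,T].
\end{equation}

\step{Step 2: The model.}
Let $\lambda_\circ$ be uniform on three points of $U$. The signed measures of mass zero on these points form a plane. Choose $v$ in this plane with $\|v\|=1$. By the Hahn--Banach theorem, there is $\sigma\in\F(U)^*$ of norm one with $\sigma(v)=1$. Choose $w\ne0$ in the plane with $\sigma(w)=0$ and $|w|\le\lambda_\circ/2$. Choose $\sigma'\in\F(U)^*$ with $\sigma'(v)=0$ and $\sigma'(w)=1$. Define
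\[
s(\lambda)=\sigma(\lambda-\lambda_\circ),\qquad
\tau(\lambda)=-\kappa^{-1}\log\Bigl(e^{-\kappa T}\vee\bigl(\sigma'(\lambda-\lambda_\circ)\wedge1\bigr)\Bigr).
\]
The map $s$ is $1$-Lipschitz. The map $\tau:\cP(U)\to[0,T]$ is Lipschitz and will serve as a clock.

Put $R(t)=\exp(\frac12\int_0^t\omega^2)$ and $\gamma(t)=(\omega(t\vee t_3)+2)R(t)$. The function $\gamma$ is Lipschitz. For a small $\epsilon>0$, writing $\tau=\tau(\lambda)$, define
\begin{align*}
\varphi&=K\epsilon^2\,j(\tau)\,
\cl\Biggl(\frac{\chi|z|+|x|+s(\lambda)+\int(|x'|+s(\lambda'))\,\Psi(\mathrm dx',\mathrm d\lambda')-\epsilon\gamma(\tau)}{K\epsilon^2}\Biggr),\\
\varphi_0&=\epsilon^2A^{-1}e^{\kappa(t_3-\tau)}k(\tau)\,
\cl\Biggl(\frac{\int x'_1\,\Psi(\mathrm dx',\mathrm d\lambda')-\epsilon}{\epsilon^2}\Biggr),
\end{align*}
where $x'_1$ is the first coordinate of $x'$. The coefficients are
\[
H=a\varphi\,\frac{x}{\max(|x|,\epsilon/2)},\qquad
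F=\kappa(\lambda_\circ-\lambda)+(b\varphi+\varphi_0)v .
\]

All choices except $\epsilon$ are now fixed. Both $\varphi$ and $\varphi_0$ are uniformly $O(\epsilon^2)$. Their Lipschitz constants are at most $1+O(\epsilon)$ and $\eta+O(\epsilon^2)$; for the second we use $A>M$. The map $x\mapsto x/\max(|x|,\epsilon/2)$ is bounded by one and $(2/\epsilon)$-Lipschitz. Thus $H$ has Lipschitz constant at most $a+O(\epsilon)$, and $F+\rho\lambda$ has Lipschitz constant at most $b+2\eta+O(\epsilon)$. So A1 and A2 hold for small $\epsilon$. Assumption A3 is clear. Assumption A4 holds with $\delta=\kappa$, since $F+\kappa\lambda=\kappa\lambda_\circ+O(\epsilon^2)v$. If $\chi=0$, neither coefficient depends on $z$.

Let $\varpi\in(0,1)$ be irrational. The marks take the values $1-\varpi$ and $-\varpi$ with probabilities $\varpi$ and $1-\varpi$. Write $\Theta$ for the mark attached to a label. Then $\av\Theta$ is $\G_0$-measurable, and
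\begin{equation}\label{mean}
\av\Theta=0\ \text{ in the limit system},\qquad \av\Theta\ne0\ \text{ in every $N$-agent system}.
\end{equation}
Let $B^1$ be the first coordinate of $B$. Put $\vartheta_t=\int_0^t\omega\de B^1$ and $e_t=(\cos\vartheta_t,\sin\vartheta_t,0,\dots,0)$, with $e_t=1$ if $d=1$. The data are
\[
\xi=\bigl(\epsilon R(T)+\epsilon^2\Theta\beta\bigr)e_T,\qquad \beta=\tanh B^1_{t_1},\qquad \mu_0=\lambda_\circ+w .
\]
Steps 3 and 4 apply both to the $N$-agent systems and to the limit system.

\step{Step 3: Reduction to one scalar martingale.}
By the form of $F$, every solution satisfies
\begin{equation}\label{muform}
\mu_t=\lambda_\circ+e^{-\kappa t}w+\epsilon^2\sx_tv,\qquad
\epsilon^2\sx_t=\int_0^te^{-\kappa(t-u)}(b\varphi+\varphi_0)\de u .
\end{equation}
In particular $\tau(\mu_t)=t$ and $s(\mu_t)=\epsilon^2\sx_t$. On $[0,t_3]$ we have $\varphi=0$, so $Y$ is a martingale there. Hence
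\[
V_t=\epsilon^{-2}\bigl(\av{Y_t}\cdot e_0-\epsilon\bigr),\qquad 0\le t\le t_3,
\]
is a square-integrable $\G$-martingale. By \eqref{muform},
\begin{equation}\label{xt3}
A\sx_{t_3}=\int_0^{t_2}k(t)\cl(V_t)\de t\in[-2,2].
\end{equation}

On $[t_3,T]$ we have $\varphi_0=0$. There the triple solves the labelled system with coefficients $H$ and $F-\varphi_0v$, the path of $B$ up to time $t_3$ being included in $\Xi$. These coefficients belong to class $\chi$ with constants $(a+O(\epsilon),b+O(\epsilon),\kappa)$. Since $T-t_3<T'$, Theorem \ref{thm:wp} shows that, for small $\epsilon$, this part of the solution is determined by $\mu_{t_3}$ and $\xi$.

We can write it down. Solve \eqref{lin} and \eqref{linlab} pathwise, with $\sx_{t_3}$ given by \eqref{xt3} and $\sy_T=\Theta\beta$. Both data are measurable at time $t_3$. Put $\varrho=\epsilon R+\epsilon^2\sy$ and $Y_t=\varrho_te_t$, and define $\mu$ by the first formula in \eqref{muform}. By \eqref{Kbound}, for small $\epsilon$ we have $\varrho\ge\epsilon/2$ and $\mu_t\in\cP(U)$. It\^o's formula gives
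\[
\de Y_t=\bigl(\varrho'-\tfrac12\omega^2\varrho\bigr)e_t\de t+Z_t\de B_t=-a\epsilon^2\phi\,e_t\de t+Z_t\de B_t,
\qquad |Z_t|=\omega(t)\varrho_t .
\]
The numerator in the definition of $\varphi$ equals $\epsilon^2(\omega\sy+\sy+\sx+\av{\sy+\sx})$. By \eqref{Kbound} the truncation is inactive, so $\varphi=\epsilon^2\phi$. Both equations of the system therefore hold, and this is the solution on $[t_3,T]$.

Since $R(t_3)=1$ and $e_{t_3}=e_0$, we get $V_{t_3}=\av{\sy_{t_3}}$. Combining \eqref{gain} and \eqref{xt3} yields
\begin{equation}\label{red}
V_{t_3}=\int_0^{t_2}k(t)\cl(V_t)\de t+A'\av\Theta\beta .
\end{equation}

Conversely, let $V$ be a square-integrable $\G$-martingale satisfying \eqref{red}. Define $\mu$ on $[0,t_3]$ by \eqref{muform}, with $\varphi=0$ and $\varphi_0=\epsilon^2A^{-1}e^{\kappa(t_3-t)}k(t)\cl(V_t)$. Use the explicit solution on $[t_3,T]$. Obtain $(Y,Z)$ on $[0,t_3]$ from the martingale representation of $Y_{t_3}$. By \eqref{red}, the martingale $\epsilon^{-2}(\av{Y_t}\cdot e_0-\epsilon)$ ends at $V_{t_3}$, so it equals $V$. We have thus built a solution. Solutions of the labelled system are therefore in bijection with solutions of \eqref{red}.

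\step{Step 4: Equation \eqref{red} has exactly one solution.}
Let $V$ be a solution and let $t\in(t_1,t_2)$. By \eqref{red}, $V_{t_3}$ differs from a $\G_t$-measurable variable by $\int_t^{t_2}k(u)(\cl(V_u)-\cl(V_t))\de u$. Since $V_t$ is the orthogonal projection of $V_{t_3}$ onto $L^2(\G_t)$,
\[
\|V_{t_3}-V_t\|_{L^2}\le\int_t^{t_2}k(u)\|V_u-V_t\|_{L^2}\de u
\le\Bigl(\int_t^{t_2}k(u)\de u\Bigr)\|V_{t_3}-V_t\|_{L^2}.
\]
The last integral is less than one, so $V_t=V_{t_3}$. By continuity, $V$ is constant on $[t_1,t_3]$. Thus \eqref{red} is equivalent to the following equation for $\Lambda=V_{t_1}\in L^2(\G_{t_1})$:
\begin{equation}\label{EL}
\Lambda-\cl(\Lambda)+\int_0^{t_1}|k(t)|\,\cl\bigl(\E[\Lambda\mid\G_t]\bigr)\de t=A'\av\Theta\beta .
\end{equation}
Let $\mathsf C(u)=\int_0^u\cl\ge0$. The functional
\[
\Lambda\longmapsto\E\Bigl[\tfrac12\bigl((|\Lambda|-1)^+\bigr)^2+\int_0^{t_1}|k(t)|\,\mathsf C\bigl(\E[\Lambda\mid\G_t]\bigr)\de t-A'\av\Theta\beta\Lambda\Bigr]
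\]
is convex, continuous, coercive and G\^ateaux differentiable on $L^2(\G_{t_1})$. It has a minimizer, and its Euler equation is \eqref{EL}.

Let $\Lambda,\Lambda'$ be two solutions, with martingales $V,V'$. Multiply the difference of their equations by $\Lambda-\Lambda'$ and take expectations:
\[
\E\bigl[(\Lambda-\Lambda')\bigl(\Lambda-\cl(\Lambda)-\Lambda'+\cl(\Lambda')\bigr)\bigr]
+\int_0^{t_1}|k(t)|\,\E\bigl[(V_t-V'_t)(\cl(V_t)-\cl(V'_t))\bigr]\de t=0 .
\]
Both $\cl$ and $u\mapsto u-\cl(u)$ are nondecreasing, so both terms vanish. The first gives $\Lambda-\cl(\Lambda)=\Lambda'-\cl(\Lambda')$. The second gives $\cl(V_t)=\cl(V'_t)$ for almost every $t<t_1$. As $V$ and $V'$ are continuous at $t_1$, we get $\cl(\Lambda)=\cl(\Lambda')$. Hence $\Lambda=\Lambda'$, which proves (i).

\step{Step 5: The particles stay away from the limit.}
In the limit system, \eqref{mean} shows that the solution of \eqref{EL} is $\Lambda=0$. Therefore $\int x_1\de m_t=\epsilon$ on $[0,t_3]$.

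Now fix $N$. We claim that $|\Lambda|>1$ almost surely. The variable $A'\av\Theta$ takes finitely many values, none of them zero. On $\{|\Lambda|\le1\}$, equation \eqref{EL} reads
\[
A'\av\Theta\tanh B^1_{t_1}=\int_0^{t_1}|k(t)|\cl(V_t)\de t .
\]
For $0<u<t_1$, the right-hand side is within $\|k\|_\infty u$ of a $\G_{t_1-u}$-measurable variable. Fix $L>0$. On $\{|\Lambda|\le1,\ |B^1_{t_1}|\le L\}$, it follows that $B^1_{t_1}$ lies in a $\G_{t_1-u}$-measurable interval of length at most $C_{N,L}u$. The conditional density of $B^1_{t_1}$ given $\G_{t_1-u}$ is at most $u^{-1/2}$. This event thus has probability at most $C_{N,L}\sqrt u$. Letting $u\to0$ and then $L\to\infty$ proves the claim.

For $t\in[t_1,t_2]$ we conclude that
\[
\W(\nu^N_t,m_t)\ge\Bigl|\int x_1\de(\nu^N_t-m_t)\Bigr|=\epsilon^2|\Lambda|>\epsilon^2 .
\]
Since $\epsilon$ does not depend on $N$, this is (ii).

For the last assertion, replace $k$ by $k^+$ and $\beta$ by $0$ in Step 2. Step 3 is unchanged, and every constant in $[-1,1]$ now solves \eqref{red}.
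\end{proof}

For the rates we need to control a supremum in time. For $\Psi\in\cP_1(\Y)$, let $w_N(\Psi)$ be the expected $\W$ distance between $\Psi$ and the empirical measure of $N$ independent samples from $\Psi$. For a path $x\in C([0,T],\Y)$, put
\[
\mathcal V(x)=\sup_t\|x_t\|+\sup_{s_0<\dots<s_n}\Bigl(\sum_i\|x_{s_{i+1}}-x_{s_i}\|^3\Bigr)^{1/3}\ge1 .
\]

\begin{lem}\label{lem:sup}
Let $X^1,\dots,X^N$, $N\ge2$, be i.i.d.\ continuous paths in $\Y$ with marginals $Q_t$ and $\E\mathcal V(X^1)^2<\infty$. Let $W_t=\W(\frac1N\sum_i\delta_{X^i_t},Q_t)$. Then, for a universal constant $C$,
\[
\E\sup_tW_t^2\le2\sup_tw_N(Q_t)^2+C\,\frac{\log N}N\,\E\mathcal V(X^1)^2 .
\]
\end{lem}

\begin{proof}
Let $o_{s,t}(x)=\sup_{u\in[s,t]}\|x_u-x_s\|$ and $\eta=N^{-1/2}\E\mathcal V(X^1)$. The function $\E o_{s,t}(X^1)$ is continuous. Set $s_0=0$. Let $s_{k+1}$ be the first $t>s_k$ with $\E o_{s_k,t}(X^1)=\eta$, or $T$ if there is none. Write $o_k=o_{s_k,s_{k+1}}$. If $\E o_k(X^1)=\eta$ for $n$ indices, Minkowski's inequality gives
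\[
n^{1/3}\eta\le\E\Bigl(\sum_ko_k(X^1)^3\Bigr)^{1/3}\le\E\mathcal V(X^1).
\]
So the partition has $n_*\le N^{3/2}+1$ intervals.

Put $S_k=W_{s_k}+\frac1N\sum_io_k(X^i)$. Then
\begin{equation}\label{supS}
\sup_tW_t\le\max_kS_k+\eta\le\sup_tw_N(Q_t)+2\eta+\max_k|S_k-\E S_k| .
\end{equation}
Replacing $X^i$ by a path $x'$ changes each $S_k$ by at most $(\mathcal V(X^i)+\mathcal V(x'))/N$. Revealing the paths one at a time therefore writes $(S_k-\E S_k)_k$ as a sum of martingale differences $\Delta_i\in\R^{n_*}$ with
\[
|\Delta_i|_\infty\le\bigl(\mathcal V(X^i)+\E\mathcal V(X^1)\bigr)/N .
\]
For $q\ge2$, martingale differences satisfy $\E|\sum_i\Delta_i|_q^2\le(q-1)\sum_i\E|\Delta_i|_q^2$ \cite{Pin}. Take $q=2+\log n_*$, so that $|\cdot|_\infty\le|\cdot|_q\le e|\cdot|_\infty$. We obtain
\[
\E\max_k|S_k-\E S_k|^2\le4e^2(1+\log n_*)\,\E\mathcal V(X^1)^2/N .
\]
Together with \eqref{supS}, this proves the lemma.
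\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
We divide the proof into four steps.

\step{Step 1: Moments of the limit, and proof of {\rm(c)}.}
In the limit system, let $Y^0$ be the martingale closed by $\xi$, with integrand $Z^0$. Lemma \ref{lem:main} applies to $(Y-Y^0,Z-Z^0,\mu-\mu_0)$ with
\[
g=C\bigl(K_0^{1/2}+|Z^0|+|Y^0|+\av{|Y^0|}\bigr).
\]
Hence $\|(Y,Z,\mu)\|_T^2\le CK_0$, and the two drifts obey the same bound in squared $L^2$ norm. L\'epingle's inequality \cite{Lep} bounds the expected squared $3$-variation of a continuous martingale by a constant times its terminal second moment. It follows that
\begin{equation}\label{Vbound}
\E\mathcal V(\overline X^1)^2\le CK_0 .
\end{equation}
In case (c), the process \eqref{cons} is at most $C|\int\phi\de(\overline\nu^N_t-m_t)|$. By conditional independence and \eqref{Vbound}, its second moment is at most $CK_0/N$. Lemma \ref{lem:main} then gives (c).

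\step{Step 2: Proof of {\rm(a)}.}
Write $S(\Psi)^2=\int\|y\|^2\de\Psi\ge1$. Suppose that $w_N(\Psi)\le CS(\Psi)r_N$ for all $\Psi$. We apply Lemma \ref{lem:sup} conditionally on $B$, and use \eqref{Vbound} and Theorem \ref{thm:chaos}. This gives
\begin{equation}\label{transfer}
\mathcal E_N^2+\mathcal R_N\le C\varepsilon_N\le CK_0\Bigl(r_N^2+\frac{\log N}N\Bigr).
\end{equation}
If $U$ is finite, $\Y$ is bi-Lipschitz equivalent to a subset of $\R^D$. For $D\ge3$, \cite[Theorem 1]{FG} with $p=1$ and $q=2$ gives $w_N(\Psi)\le CS(\Psi)(N^{-1/D}+N^{-1/2})$. So \eqref{transfer} holds with $r_N=N^{-1/D}$, which proves (a).

\step{Step 3: Proof of {\rm(b)}.}
We first bound the covering numbers of $\cP(U)$. For $i\ge0$, let $U_i$ be a $2^{-i}$-net of $U$ with at most $A_U2^{i\alpha}$ points. Fix $n$. Let $P_n$ be a measurable nearest-point map onto $U_n$. For $i<n$, let $P_i$ be $P_{i+1}$ followed by a nearest-point map onto $U_i$. Telescoping a test function along these maps gives
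\[
\|\lambda-\lambda'\|\le2^{1-n}+\sum_{i=0}^n2^{1-i}\bigl|(P_i)_\#(\lambda-\lambda')\bigr|_{\ell^1(U_i)} .
\]
The unit ball of $\ell^1(U_i)$ is covered by $(3\cdot4^{n-i})^{|U_i|}$ balls of radius $4^{i-n}$. Thus $\cP(U)$ is covered by sets of diameter at most $10\cdot2^{-n}$. The logarithm of their number is at most
\[
\sum_{i\le n}A_U2^{i\alpha}\log(3\cdot4^{n-i})\le C2^{n\alpha}.
\]
So $\cP(U)$ has an $r$-net with at most $\exp(C_0r^{-\alpha})$ points for $r\le1$.

Let $S=S(\Psi)$. Move $\lambda$ to this net. Move $x$ to a grid of mesh $Sr$ if $|x|\le S/r$, and to $0$ otherwise. The mean displacement under $\Psi$ is at most $CSr$. The range has diameter at most $CS/r$ and cardinality $n_r\le Cr^{-2d}\exp(C_0r^{-\alpha})$. On $n_r$ points, the expected total variation error of an empirical measure is at most $\sqrt{n_r/N}$. Hence
\[
w_N(\Psi)\le CS\bigl(r+r^{-1}\sqrt{n_r/N}\bigr).
\]
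For large $N$, choose $r$ with $C_0r^{-\alpha}=\frac12\log N$. For the remaining $N$, use $w_N(\Psi)\le2S$. Then \eqref{transfer} holds with $r_N=(\log N)^{-1/\alpha}$, which proves (b).

\step{Step 4: Lower bounds.}
Suppose that $[0,1]^d\times\cP(U)$ contains $2N$ points at mutual distance at least $r$, where $r\le1$. Let $\Psi_0$ be uniform on them. Any $N$ points leave half of the mass of $\Psi_0$ at distance at least $r/2$. So every probability measure supported on at most $N$ points is at $\W$ distance at least $r/4$ from $\Psi_0$.

Take marks $(\xi^i,\mu_0^i)$ with law $\Psi_0$, and let
\[
F=0,\qquad H=L_H\min\bigl(1,\W(\Psi,\Psi_0)\bigr)\,e,
\]
where $e$ is a unit vector. The copies are constant in time and $m_t=\Psi_0$. Thus $\varepsilon_N\ge r^2/16$, and $\mathcal R_N\ge cr^2$ by Theorem \ref{thm:chaos}.

The particles are $Y^{i,N}_t=\xi^i+u_te$, where $u$ solves the ordinary differential equation
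\[
u_t=L_H\int_t^T\min\bigl(1,\W(\nu^N_s,\Psi_0)\bigr)\de s .
\]
Since $\nu^N_s$ has at most $N$ atoms, $u_0\ge L_HTr/4$. Hence $\mathcal E_N^2\ge cr^2$ as well.

In case (a), a grid provides such points with $r\ge cN^{-1/D}$. In case (b), let $n=\lceil8\log(2N)\rceil$ and $r'=(2nA_U)^{-1/\alpha}$. Choose $2n$ points $u_{l,0},u_{l,1}$, $l\le n$, of $U$ at mutual distance at least $r'$. By the Gilbert--Varshamov bound, there are at least $e^{n/8}\ge2N$ words $\varsigma\in\{0,1\}^n$ at mutual Hamming distance at least $n/4$. Put $\lambda_\varsigma=\frac1n\sum_l\delta_{u_{l,\varsigma_l}}$. The test function $\frac12(r'-\operatorname{dist}(\cdot,\operatorname{supp}\lambda_\varsigma))^+$ shows that these measures are at mutual distance at least $r'/8$. So we may take $r=r'/8\ge c(\log N)^{-1/\alpha}$.
\end{proof}

\section{Application: a population with adaptive strategies}\label{sec:app}

Let $d=1$, and let $U$ be finite with the discrete metric. We take the replicator model of \cite[Section 5]{MH} and allow mutation at rate $\rho\ge0$ towards a fixed $\lambda_*\in\cP(U)$:
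\begin{align*}
H&=az+bx+c\int x'\de\Psi+\sum_ur_u\lambda(u),\qquad
q_u=\alpha_u\tanh x+\beta_u\int\tanh x'\de\Psi,\\
F(u)&=\lambda(u)\Bigl(q_u-\sum_v\lambda(v)q_v\Bigr)+\rho\bigl(\lambda_*(u)-\lambda(u)\bigr).
\end{align*}
Let $L_H,L_F>0$ be Lipschitz constants of $H$ and of the replicator term.

\begin{cor}
For $T<T_0^\star(L_H,L_F,\rho)$ and arbitrary data \eqref{data}, the finite systems and the limit system are well posed, $\mathcal R_N\to0$, and $\mathcal E_N^2\le CK_0/N$. If $\rho\ge2(\sqrt{L_H}+\sqrt{L_F})^2$, this holds for every $T$.
\end{cor}

\begin{proof}
Assumptions A1--A4 are checked for $\rho=0$ in \cite[Corollary 5.1]{MH}. The mutation term preserves them, with $\delta$ increased by $\rho$. The model belongs to class $0$, and it depends on $\Psi$ in a Lipschitz way through the integral of $(x,\tanh x)$. Apply Theorems \ref{thm:wp}, \ref{thm:chaos} and \ref{thm:rates}(c).
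\end{proof}

The simulation in \cite{MH} uses two strategies, with $(a,b,c)=(0.3,0.4,0.5)$, $\alpha_1-\alpha_2=1.4$, $\beta_1-\beta_2=-0.8$, $r_1=r_2=0$, no mutation and $T=0.2$. As noted there, this horizon lies outside the range of the theorems of that paper. Here $\|\lambda-\lambda'\|=\frac23|\lambda(1)-\lambda'(1)|$ and
\[
F(1)=\lambda(1)\bigl(1-\lambda(1)\bigr)\Bigl(1.4\tanh x-0.8\int\tanh x'\de\Psi\Bigr).
\]
We may therefore take $L_H=0.5$ and $L_F=2.2$. With these constants \eqref{oldT} requires $T<10^{-4}$, whereas
\[
T_0^\star=\frac{\log4.4}{3.4}>0.43 .
\]
By Remark \ref{rem:finite}, both squared errors are $O(N^{-1})$ for the simulated model, in agreement with the decay observed in \cite{MH}. The same is true with feedback from the strategies to the states whenever $|r_1-r_2|\le1/3$, since $L_H=0.5$ is then still a Lipschitz constant of $H$.

\section{Conclusion}

For the system \eqref{system}, conditional propagation of chaos holds for arbitrary marks with square-integrable terminal values on every horizon below $T^\star_\chi$. The error of the empirical law then has the same order as the sampling error. With at least three strategies, $T_1^\star$ is optimal for $d\ge2$, and $T_0^\star$ is optimal for scalar states whose strategy drift does not involve $Z$. On longer horizons, unique solvability of all the finite systems and of the limit system does not imply convergence.

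We have not treated the critical horizon $T=T^\star_\chi$, nor optimality when $U$ has two points. For $d=1$ with $F$ depending on $Z$, and at least three strategies, our results place the optimal horizon between $T_1^\star$ and $T_0^\star$ but do not determine it.

\end{document}
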